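# Optimal pole assignment for eigenvalue bounds for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huhtanen bounded the GMRES residuals for $Ax=b$ by a min-max problem on the spectrum of $A+bv^*$, scaled by an eigenvector condition number, and left the choice of $v$ open. We replace this scaling by a local quantity $c(v)$ and minimize it. Let $A\in\mathbb C^{n\times n}$ be invertible with cyclic vector $b$, and let $K$ be a closed Jordan domain with analytic boundary, $0\notin K$. The infimum of $c(v)$ over all feedbacks with poles in $K$ equals an explicit Mahler measure, up to factors depending only on $K$. For discs the formula is exact. If $K$ contains the numerical range of $A$, some $v$ has its poles on $\partial K$ and $c(v)$ bounded independently of $A$, $b$ and $n$, whereas the original scaling can be exponential in $n$ for every $v$. The main tool is an $n$-point quadrature, valid up to constants, for arbitrary measures on an analytic Jordan curve.

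**AMS subject classifications:** 65F10, 93B55, 30E10.

**Keywords:** GMRES, error bounds, pole assignment, Mahler measure, Szegő quadrature.

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be invertible, and let $r_j$ be the $j$th residual of GMRES [19] for
$$Ax=b \tag{1}$$
with zero initial guess. Write $\mathcal P_j$ for the polynomials of degree at most $j$, and $\mathcal P_j(0)$ for those with $p(0)=1$. Then $\|r_j\|=\min_{p\in\mathcal P_j(0)}\|p(A)b\|$.

The classical bound for this minimum uses the eigenvalues of $A$. Huhtanen [12, Theorem 2] showed that the eigenvalues, or poles, of a feedback matrix may be used instead. If $A+bv^*=X_v\Lambda_vX_v^{-1}$ is invertible with $\Lambda_v$ diagonal, and $y_j$ is the GMRES iterate for $(A+bv^*)y=b$, then
$$\|r_j\|\le\frac{\kappa(X_v)}{|1-v^*y_j|}\,\varepsilon_j(v)\|b\|,\qquad \varepsilon_j(v)=\min_{p\in\mathcal P_j(0)}\|p(\Lambda_v)\|. \tag{2}$$
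Here $\kappa(X)=\|X\|\|X^{-1}\|$, and $1/|1-v^*y_j|$ tends to $|1+v^*x|$. No estimate for the attainable scaling is given in [12], where the choice of $v$ is posed as a difficult pole assignment problem. That problem may in fact have no useful solution. In Example 1 below, (2) is vacuous for every $v$ although GMRES converges quickly.

We therefore replace the scaling in (2) by
$$c(v)=\inf_X\frac{\|AX\|\,\|X^{-1}x\|}{\|b\|}, \tag{3}$$
where $X$ runs over the eigenvector matrices of $A+bv^*$. Theorem 2 gives $\|r_j\|\le c(v)\varepsilon_j(v)\|b\|$, together with a variant whose limiting scaling never exceeds that of (2).

Our main result, Theorem 10, solves the pole assignment problem for (3) up to constants. Let $b$ be cyclic for $A$, and let $K$ be a closed Jordan domain with analytic boundary, $0\notin K$. Then
$$\frac{m}{C_K}\ \le\ \inf\{c(v):\ A+bv^*\text{ is diagonalizable with spectrum in }K\}\ \le\ C_K'\,m. \tag{4}$$
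The constants depend only on $K$, and they equal one for a disc. The number $m$, defined in (9), comes from a concave maximization problem and involves no eigenvectors.

Two consequences follow. Every spectral set bound on such a $K$ becomes an eigenvalue bound after a rank-one feedback, with a loss independent of $n$ (Corollary 11). Also, an eigenvalue bound with moderate scaling exists exactly when all shift-and-invert variants of GMRES converge at the rate belonging to $K$ with a moderate constant (Theorems 4 and 10). For more general sets $K$, possibly disconnected, we prove the upper bound in (4) with the factor $n$.

The closest earlier work besides [12] is by Titley-Peloquin, Pestana and Wathen [20]. They brought the eigenvector coordinates of $b$ into the GMRES bound for a fixed diagonalizable matrix, and (3) applies their idea to a feedback matrix. Mehrmann and Xu [17] studied how the choice of poles affects conditioning. Bounds from pseudospectra and the numerical range are treated in [2, 10]. The numerical range is now known to be a 2-spectral set [14, 16]; see [8] for the consequences for GMRES. These bounds, like the perturbation bounds in [3, 13], hold uniformly in $b$.

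The upper bound in (4) rests on Theorem 9, which replaces a measure on $\partial K$ by exactly $n$ point masses while preserving norms on $\mathcal P_{n-1}$ up to constants. On a circle this is Szegő quadrature [15], and Georgiou [11] gave a related decomposition for state covariances. Marcinkiewicz–Zygmund inequalities on curves are known for arc length; see [5] and its references. For general function spaces, $n$ nodes give stable interpolation with a loss of order $n$ [4]. We know of no earlier result on general analytic curves that is uniform in both the measure and $n$.

Section 2 contains the error bounds and the properties of $m$. Section 3 constructs the poles, and also treats the minimization of $\kappa(X_v)$ with poles on a curve.

## 2 Error bounds for GMRES

Put $\mathcal K_j(A;b)=\operatorname{span}\{b,\dots,A^{j-1}b\}$. We assume throughout that $b$ is cyclic, that is, $\mathcal K_n(A;b)=\mathbb C^n$. Otherwise one first restricts $A$ to this subspace, as in [12, Corollary 5]. This preserves the residuals and does not enlarge the numerical range.

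Let $\chi(z)=\det(I-zA^{-1})$ and
$$P(z)=\operatorname{adj}(I-zA^{-1})\,b=\chi(z)\,A(A-zI)^{-1}b,\qquad P_y(z)=y^*P(z).$$
Thus $P$ is a vector polynomial of degree at most $n-1$, and $P(0)=b$. The following lemma collects standard facts about feedback.

**Lemma 1.**

(a) *$\mathcal K_j(A+bv^*;b)=\mathcal K_j(A;b)$ for all $j$ and $v$.*

(b) *The map $y\mapsto P_y$ is a conjugate-linear bijection of $\mathbb C^n$ onto $\mathcal P_{n-1}$.*

(c) *If $B=A(A+bv^*)A^{-1}$ is invertible, then $\operatorname{adj}(I-zB^{-1})b=P(z)$.*

(d) *Let $\lambda_1,\dots,\lambda_n$ be distinct, and let the columns of $Y$ be nonzero multiples of $P(\lambda_1),\dots,P(\lambda_n)$. Then $X=A^{-1}Y$ is invertible, and $A+bv^*=X\operatorname{diag}(\lambda_i)X^{-1}$ for some $v$.*

*Proof.* Part (a) follows by induction.

The coefficient of $z^k$ in $P$ is $A^{-k}b$ plus a combination of the vectors $A^{-l}b$ with $l<k$. Since $b$ is cyclic for $A^{-1}$, these coefficients form a basis. This gives (b).

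By Cramer's rule, $\operatorname{adj}(N+bu^*)b=\operatorname{adj}(N)b$ for all $N$ and $u$. The Sherman–Morrison formula gives $B^{-1}=A^{-1}+bu^*$ for some $u$, and (c) follows.

In (d), $Y$ is invertible by (b). The vectors $x_i=A^{-1}P(\lambda_i)$ satisfy $Ax_i-\lambda_ix_i=\chi(\lambda_i)b$. Define $v$ by $v^*x_i=-\chi(\lambda_i)$ for all $i$. $\square$

In terms of the eigenvector matrices $Y=AX$ of $B=A(A+bv^*)A^{-1}$, definition (3) reads
$$c(v)=\inf_Y\frac{\|Y\|\,\|Y^{-1}b\|}{\|b\|}. \tag{5}$$

**Theorem 2.** *Let $A+bv^*=X\Lambda X^{-1}$ with $\Lambda$ diagonal. Then, for every $j$,*
$$\|r_j\|\le c(v)\,\varepsilon_j(v)\,\|b\|. \tag{6}$$
*If $c(v)\varepsilon_j(v)<1$, then also*
$$\|r_j\|\le\frac{|1+v^*x|\,\|X\|\,\|X^{-1}b\|}{1-c(v)\varepsilon_j(v)}\,\varepsilon_j(v). \tag{7}$$

*Proof.* Put $F=A+bv^*$, so that $Fx=(1+v^*x)b$. Let $p(z)=1-zs(z)$ attain $\varepsilon_j(v)$, and set $u=Ap(F)x$. Diagonalizing $F$ gives $\|u\|\le c(v)\varepsilon_j(v)\|b\|$. By Lemma 1(a),
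$$b-u=(1+v^*x)As(F)b\in A\mathcal K_j(A;b).$$
Hence $\|r_j\|\le\|u\|$, which is (6).

Let $\alpha=b^*u/\|b\|^2$, so that $|\alpha|\le c(v)\varepsilon_j(v)<1$. Let $\Pi$ be the orthogonal projector onto $b^\perp$. Then
$$\|r_j\|\le\Big\|b-\frac{b-u}{1-\alpha}\Big\|=\frac{\|\Pi u\|}{|1-\alpha|}.$$
Since $\Pi A=\Pi F$, we have $\Pi u=(1+v^*x)\Pi p(F)b$, and (7) follows. $\square$

Neither bound involves the iterate $y_j$. Because $\|X\|\|X^{-1}b\|\le\kappa(X)\|b\|$, the limiting scaling in (7) is at most that in (2). The matrices $B$ are the multiplicative perturbations of [12, Theorem 6], so by (5) the bound (6) implies that theorem as well. The gain can be exponential.

**Example 1.** Let $n=2N+1$, index the standard basis by $0,\dots,2N$, and take $b=e_0$. Let $S$ be the nilpotent shift $Se_{k-1}=e_k$, and put
$$A=D(I-S/2)D^{-1},\qquad D=\operatorname{diag}\big(2^{-\min(k,\,2N-k)}\big).$$
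Then $I-A$ is a weighted shift whose first $N$ weights are $1/4$ and whose last $N$ weights are $1$. In particular, $\|A\|\le2$ and $\|A^{-1}\|\le n$.

For $v=-e_{2N}/2$ we have $A+bv^*=D(I-Z/2)D^{-1}$, with $Z$ the cyclic shift. Thus $X=DU$ with $U$ unitary, and
$$c(v)\le\|D(I-S/2)\|\,\|(I-S/2)^{-1}e_0\|\le\sqrt3.$$
The poles lie on $|z-1|=1/2$, so (6) gives $\|r_j\|\le\sqrt3\cdot2^{-j}$.

On the other hand, write $p\in\mathcal P_j(0)$ as $\sum c_k(1-z)^k$ with $\sum c_k=1$. For $j\le N$, the Cauchy–Schwarz inequality gives
$$\|e_{2N}^*p(A)\|\ge(j+1)^{-1/2},\qquad \|r_j\|\ge(15/16)^{1/2}4^{-j}.$$
So every bound that holds uniformly in $b$ is at least $(j+1)^{-1/2}$ in this range.

Now let $v$ be any vector for which (2) applies, and put $F=A+bv^*$. Only row $0$ of $F$ depends on $v$. Hence an eigenvector $u$ with eigenvalue $\lambda$ satisfies $u_N=(1-\lambda)^Nu_{2N}$ and $u_0=4^N(1-\lambda)^Nu_N$, so that $u_N^2=4^{-N}u_0u_{2N}$. Summing over the columns of $X_v$ gives $\|e_N^*X_v\|^2\le4^{-N}\|X_v\|^2$, whence
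$$\kappa(X_v)\ge2^N.$$

If $p$ attains $\varepsilon_j(v)$ and $2j\le N$, then $e_{2N}^*p(F)^2=e_{2N}^*p(A)^2$. Therefore $\kappa(X_v)\varepsilon_j(v)^2\ge(2j+1)^{-1/2}$. Moreover,
$$|1-v^*y_j|\,\|r_j\|\le\|(1-v^*y_j)b-Ay_j\|=\|b-Fy_j\|\le1.$$
The right-hand side of (2) is thus at least $(15/16)^{1/2}\,2^{N/2-2j}(2j+1)^{-1/4}$. This exceeds $\|b\|=1$ for $1\le j\le N/5$, whatever $v$ is.

The estimate $\kappa(X_v)\ge2^N$ also holds for $A+I$, whose numerical range lies in the fixed disc $|z-2|\le1$.

We next introduce the quantity that governs the best value of $c(v)$. Call a compact set $K$ *admissible* if $0\notin K$ and its complement in the Riemann sphere is connected and regular for the Dirichlet problem. Finite unions of disjoint closed Jordan domains avoiding $0$ are admissible.

Let $G$ be the Green function of the complement with pole at $0$, extended by zero on $K$. Let $\omega$ be the harmonic measure at $0$, and put $\rho=e^{-G(\infty)}<1$. We use the standard identity
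$$\int\log|1-z/\zeta|\,d\omega(z)=G(\zeta)-G(\infty),\qquad\zeta\ne0,$$
which is the formula for the equilibrium potential of $1/K$; see [18]. Define the Mahler measure of $p\in\mathcal P_{n-1}$ by
$$M(p)=\rho^{1-n}\exp\int\log|p|\,d\omega.$$
If $p(0)\ne0$ and $p$ has the zeros $\zeta_1,\dots,\zeta_d$, the identity gives
$$M(p)=|p(0)|\,\rho^{-(n-1-d)}\prod_{i=1}^de^{G(\zeta_i)}\ \ge\ |p(0)|. \tag{8}$$

Finally, set
$$m=m(A,b)=\frac{\rho^{1-n}}{\|b\|}\max_{H\succeq0,\ \operatorname{tr}H=1}e^{\mathcal J(H)/2},\qquad \mathcal J(H)=\int\log(P^*HP)\,d\omega. \tag{9}$$
The function $\mathcal J$ is finite, concave and upper semicontinuous, so the maximum is attained. Taking $H$ of rank one shows that
$$M(P_y)\le m\|b\|\|y\|\qquad\text{for all }y. \tag{10}$$
In particular, $m\ge1$. A converse to (10) follows by Gaussian rounding, a device used for permanents in [1].

**Lemma 3.** *If $M(P_y)\le L\|b\|\|y\|$ for almost every $y\in\mathbb C^n$, then $m\le1.34\,L$.*

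*Proof.* Since $\mathcal J((1-t)H+tI/n)\ge\mathcal J(H)+\log(1-t)$, it suffices to consider positive definite $H$ in (9). Let $y=H^{1/2}g$ with $g$ standard complex Gaussian. Then
$$\mathbb E\log|P_y(z)|^2=\log\big(P(z)^*HP(z)\big)-\gamma_0,$$
where $\gamma_0$ is Euler's constant. Also $\mathbb E\log\|y\|^2\le\log\operatorname{tr}H=0$. Taking logarithms and expectations in the hypothesis gives
$$(2-2n)\log\rho+\mathcal J(H)-\gamma_0\le\log(L^2\|b\|^2).$$
The claim follows because $e^{\gamma_0/2}<1.34$. $\square$

For distinct shifts $\zeta_1,\dots,\zeta_j\in\mathbb C\setminus(K\cup\sigma(A)\cup\{0\})$, let $r(\zeta)$ be the minimum of $\|b-Au\|$ over the span of the vectors $(A-\zeta_iI)^{-1}b$. Let $R$ be the smallest constant such that
$$r(\zeta)\le R\,e^{-G(\zeta_1)-\dots-G(\zeta_j)}\|b\|$$
for all $j\ge0$ and all such shifts.

**Theorem 4.** *For every admissible $K$,*
$$\|r_j\|\le m\rho^j\|b\|\quad\text{for all }j,\qquad\text{and}\qquad R\le m\le1.34\,R.$$

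*Proof.* Suppose $r_j\ne0$ and put $y=r_j/\|r_j\|$. Then $P_y(0)=\|r_j\|$, and $y^*A^kb=0$ for $1\le k\le j$. Hence $y^*A(A-zI)^{-1}b=O(z^{-j-1})$ at infinity, so $\deg P_y\le n-1-j$. By (8) and (10), $\|r_j\|\rho^{-j}\le m\|b\|$.

Similarly, if $r(\zeta)>0$ and $y$ is the normalized optimal residual, then $P_y(0)=r(\zeta)$ and $P_y(\zeta_i)=0$ for all $i$. Thus (8) and (10) give $R\le m$.

Conversely, by Lemma 1(b), for almost every $y$ the polynomial $P_y$ has $n-1$ distinct zeros, none in $\sigma(A)\cup\{0\}$. Take those outside $K$ as shifts. Then $y$ is orthogonal to every $A(A-\zeta_iI)^{-1}b$, so $|P_y(0)|\le r(\zeta)\|y\|$. By (8), $M(P_y)\le R\|b\|\|y\|$, and Lemma 3 applies. $\square$

Theorem 4 does not require $\sigma(A)\subset K$. If $\sigma(A)$ lies in the interior of $K$, then $\int\log|\chi|\,d\omega=n\log\rho$, and hence
$$m\|b\|\le\rho\max_{z\in\partial K}\|A(A-zI)^{-1}b\|.$$
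So resolvent estimates bound $m$. The next lemma shows that spectral set estimates do too.

By an *analytic domain* we mean a set $K=\psi(\overline{\mathbb D})$ with $0\notin K$, where $\psi$ is univalent near the closed unit disc $\overline{\mathbb D}$. The function
$$Q(w,\xi)=\frac{\psi(w)-\psi(\xi)}{w-\xi}=\psi'(0)\exp\sum_{k,l\ge0}c_{kl}w^k\xi^l,\qquad c_{00}=0,$$
is then analytic and zero-free near $\overline{\mathbb D}\times\overline{\mathbb D}$. Up to sign, the $c_{kl}$ are the Grunsky coefficients of $\psi$. We put
$$\gamma=\sum_{k,l}\max(l,1)\,|c_{kl}|<\infty.$$
For a disc we take $\psi$ affine, so that $\gamma=0$.

**Lemma 5.** *For every analytic domain $K$ there is a constant $C_K$ with the following property. If $B=A(A+bv^*)A^{-1}$ is invertible and*
$$\|p(B)b\|\le L\|b\|\max_K|p|\quad\text{for all polynomials }p,$$
*then $m\le C_KL$.*

*Proof.* By Lemma 1(b) and (c), $b$ is cyclic for $B$. Thus every left eigenvector $u$ of $B$ has $u^*b\ne0$, and the hypothesis and Runge's theorem force $\sigma(B)\subset K$.

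Fix $y$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on $\partial K$ with $\|\nu\|\le L\|b\|\|y\|$ and $y^*p(B)b=\int p\,d\nu$ for all polynomials $p$. By Runge's theorem and Lemma 1(c),
$$f(z):=\frac{P_y(z)}{\det(I-zB^{-1})}=\int\frac{t}{t-z}\,d\nu(t),\qquad z\notin K.$$

For $t=\psi(\xi)$ and $z=\psi(w)$ with $|w|=r$ slightly larger than one, the kernel is $\psi(\xi)/(Q(w,\xi)(\xi-w))$. It differs from $\psi(\xi)/(Q(\xi,\xi)(\xi-w))$ by a uniformly bounded function.

The Kolmogorov–Smirnov theorem [6, Chapter 2] states that, for a measure $\eta$ on the unit circle,
$$\int_0^{2\pi}\Big|\int\frac{d\eta(\xi)}{\xi-re^{i\theta}}\Big|^{1/2}d\theta\le C\|\eta\|^{1/2},\qquad r\ne1,$$
with $C$ absolute. Let $r\downarrow1$ and use Fatou's lemma. Since $\omega$ has a bounded density with respect to $d\theta$, we obtain $\int|f|^{1/2}d\omega\le C'\|\nu\|^{1/2}$, with $C'$ depending only on $K$.

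Because $\sigma(B)\subset K$, we have $\int\log|\det(I-zB^{-1})|\,d\omega=n\log\rho$. Jensen's inequality now gives
$$M(P_y)=\rho\exp\int\log|f|\,d\omega\le C'^2L\|b\|\|y\|,$$
and Lemma 3 finishes the proof. $\square$

**Lemma 6.** *If $K=\{z:|z-z_0|\le r\}$ with $0<r<|z_0|$, and $\|A-z_0I\|\le r$, then $m=1$.*

*Proof.* Assume $\|b\|=1$. The set $1/K$ is a disc, say with centre $a$ and radius $s$. By von Neumann's inequality, $T=(A^{-1}-aI)/s$ is a contraction.

Under $z=1/(a+sw)$, the measure $\omega$ becomes normalized arc length on $|w|=1$, and $\int\log|sz|\,d\omega=\log(s/|a|)=\log\rho$. With $T_0=(I-bb^*)T$, the adjugate identity used in Lemma 1(c) gives
$$P(z)=(sz)^{n-1}\det(wI-T_0)\,(wI-T_0)^{-1}b.$$
Since $T_0$ is a contraction, the mean of $\log|\det(wI-T_0)|$ over the circle is zero.

Also $bb^*\preceq I-T_0T_0^*$, so telescoping gives $\sum_{k\ge0}T_0^kbb^*(T_0^*)^k\preceq I$. By Parseval's identity and Fatou's lemma, the mean of $\|H^{1/2}(wI-T_0)^{-1}b\|^2$ over the circle is at most $\operatorname{tr}H=1$. Jensen's inequality gives $m\le1$. $\square$

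## 3 Pole assignment problems for GMRES

We first solve a relaxed problem, in which the $n$ poles are replaced by a measure. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Lemma 7.** *For every admissible $K$ there is a finite positive measure $\mu$ on $\partial K$, with infinite support, such that*
$$|p(0)|\le\|p\|_\mu\quad(p\in\mathcal P_{n-1}),\qquad \|P_y\|_\mu\le m\|b\|\|y\|\quad(y\in\mathbb C^n).$$

*Proof.* Let $H$ attain the maximum in (9), and put $h=P^*HP$. For a unit vector $y$ and $0<t\le1/2$, comparison with $(1-t)H+tyy^*$ gives
$$\int t^{-1}\log\big(1+t(|P_y|^2/h-1)\big)\,d\omega\le0.$$
The integrand is at least $-2\log2$. Letting $t\to0$, Fatou's lemma yields $\int|P_y|^2h^{-1}d\omega\le1$.

Define $d\mu=m^2\|b\|^2h^{-1}d\omega$. The second inequality then holds. The measure is finite because $1=P_y$ for some $y$, and its support is infinite because $\omega$ has no atoms. By Jensen's inequality, (9) and (8),
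$$\|p\|_\mu^2\ge m^2\|b\|^2\exp\Big(\int\log|p|^2d\omega-\mathcal J(H)\Big)=M(p)^2\ge|p(0)|^2.\qquad\square$$

It remains to pass from $\mu$ to exactly $n$ points. Let $K$ be an analytic domain. For a tuple $a=(a_1,\dots,a_d)$ in $\mathbb D$, put
$$\Phi_a(w)=\prod_k(w-a_k),\qquad\Psi_a(z)=\prod_k(z-\psi(a_k)),$$
$$\mathcal R_a=\{p/\Phi_a:p\in\mathcal P_d\},\qquad\mathcal S_a=\{(p/\Psi_a)\circ\psi:p\in\mathcal P_d\}.$$

We say that a probability measure $\sigma$ on the unit circle $\mathbb T$ *represents* $a$ if $\int g\,d\sigma=g(\infty)$ for all $g\in\mathcal R_a$. Equivalently,
$$C_\sigma(w)=\int\frac{d\sigma(\xi)}{w-\xi}$$
vanishes at the points $a_k$, counted with multiplicity. Normalized arc length, whose $L^2$ norm we denote by $\|\cdot\|_{\mathbb T}$, represents every $a$.

We need two facts from the theory of Clark measures [6, 7]. First, if $g\in\mathcal R_a$, then partial fractions show that $|g|^2=g_1+\overline{g_2}$ on $\mathbb T$ with $g_1,g_2\in\mathcal R_a$. Hence
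$$\|g\|_\sigma=\|g\|_{\mathbb T}\qquad\text{if }g\in\mathcal R_a\text{ and }\sigma\text{ represents }a. \tag{11}$$

Second, $a$ is represented by a measure with exactly $d+1$ atoms. To see this, let $\beta(w)=w\prod_k(w-a_k)/(1-\bar a_kw)$. The Herglotz measure $\tau$ of $(1+\beta)/(1-\beta)$ is a probability measure with atoms at the $d+1$ roots of $\beta=1$. Its transform $C_\tau(w)=-\beta(w)/(w(1-\beta(w)))$ vanishes at the $a_k$.

The next lemma carries (11) over to $\mathcal S_a$, with constants independent of the number of atoms.

**Lemma 8.** *If $\sigma$ is finitely supported and represents $a$, then*
$$e^{-9\gamma}\|f\|_{\mathbb T}\le\|f\|_\sigma\le(1+2\gamma)\|f\|_{\mathbb T}\qquad\text{for all }f\in\mathcal S_a.$$

*Proof.* We begin with the upper bound. Let $f=\varphi\circ\psi$ with $\varphi=p/\Psi_a$. Write $f=g+e$, where $g\in\mathcal R_a$ is the sum of the principal parts of $f$ in $\mathbb D$ and $e$ is analytic on $\overline{\mathbb D}$. For $|w|<1$, Cauchy's formula gives
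$$e(w)=\frac1{2\pi i}\oint_{\mathbb T}\frac{f(\xi)\,d\xi}{\xi-w},\qquad \varphi(\infty)=\frac1{2\pi i}\oint_{\mathbb T}\frac{f(\xi)\psi'(\xi)\,d\xi}{\psi(\xi)-\psi(w)}.$$
The two kernels differ by $\partial_\xi\log Q(w,\xi)$, whose modulus is at most $\gamma$. Thus $g_0=g+\varphi(\infty)\in\mathcal R_a$ satisfies $|f-g_0|\le\gamma\|f\|_{\mathbb T}$ on $\mathbb T$. By (11),
$$\|f\|_\sigma\le\|g_0\|_{\mathbb T}+\gamma\|f\|_{\mathbb T}\le(1+2\gamma)\|f\|_{\mathbb T}.$$

For the lower bound, let $w_0,\dots,w_N$ be the atoms of $\sigma$, and put $\Theta(w)=\prod_i(w-w_i)$. Then $\Theta C_\sigma$ is a monic polynomial of degree $N$ that does not vanish at any atom. At all other points with $|w|\ge1$,
$$\operatorname{Re}\,wC_\sigma(w)\ge1/2. \tag{12}$$
So all $N$ zeros of $\Theta C_\sigma$ lie in $\mathbb D$, and they include $a$. Enlarging $a$ to this set of zeros only enlarges $\mathcal S_a$. We may therefore assume $C_\sigma=\Phi_a/\Theta$ and $d=N$.

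Put $s_l=\sum_iw_i^l-\sum_ka_k^l$, so that $s_0=1$ and
$$\log(wC_\sigma(w))=\sum_{l\ge1}\frac{s_l}{l}w^{-l},\qquad|w|>1.$$
By (12), the imaginary part of this function is bounded by $\pi/2$. Its coefficients are therefore bounded by $\pi$, that is, $|s_l|\le\pi l$ for $l\ge1$. Define
$$E(w)=\frac{\prod_iQ(w,w_i)}{\prod_kQ(w,a_k)}=\psi'(0)\exp\sum_{k,l}c_{kl}s_lw^k,\qquad U(w,\xi)=\frac{E(w)\,Q(\xi,\xi)}{E(\xi)\,Q(w,\xi)}.$$
The moduli of the Taylor coefficients of $\log U$ sum to at most $(2\pi+2)\gamma\le9\gamma$. Hence $U=\sum u_{kl}w^k\xi^l$ with $\sum|u_{kl}|\le e^{9\gamma}$.

Let $\ell_i\in\mathcal R_a$ be the Lagrange basis, $\ell_i(w_k)=\delta_{ik}$. Thus $\ell_i$ is a multiple of $\Theta(w)/((w-w_i)\Phi_a(w))$. The corresponding basis function in $\mathcal S_a$ is a multiple of
$$\frac{\prod_{k\ne i}(\psi(w)-\psi(w_k))}{\Psi_a(\psi(w))}=\frac{\Theta(w)}{(w-w_i)\Phi_a(w)}\cdot\frac{E(w)}{Q(w,w_i)}.$$
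Since $U(w_i,w_i)=1$, that basis function equals $\ell_i(w)U(w,w_i)$. Consequently
$$f(w)=\sum_{k,l}u_{kl}\,w^kg_l(w),\qquad g_l=\sum_if(w_i)\,w_i^l\,\ell_i\in\mathcal R_a.$$
By (11), $\|g_l\|_{\mathbb T}=\|g_l\|_\sigma=\|f\|_\sigma$. The triangle inequality gives $\|f\|_{\mathbb T}\le e^{9\gamma}\|f\|_\sigma$. $\square$

**Theorem 9.** *Let $K$ be an analytic domain, and let $\mu$ be a finite positive measure on $\partial K$ whose support has at least $n$ points. Then there are distinct $\lambda_1,\dots,\lambda_n\in\partial K$ and weights $\alpha_i>0$ such that*
$$e^{-11\gamma}\|p\|_\mu\le\Big(\sum_{i=1}^n\alpha_i|p(\lambda_i)|^2\Big)^{1/2}\le e^{11\gamma}\|p\|_\mu\qquad\text{for all }p\in\mathcal P_{n-1}.$$

*Proof.* By Carathéodory's theorem, we may replace $\mu$ by a finitely supported measure with the same Gram matrix on $\mathcal P_{n-1}$. It still has at least $n$ atoms. Let $\tilde\mu$ be its pullback to $\mathbb T$ under $\psi$.

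We look for $a\in\mathbb D^{n-1}$ such that a multiple of $|\Psi_a\circ\psi|^2\tilde\mu$ represents $a$. Given a monic polynomial $\Phi$ of degree $n-1$, move each zero $\zeta$ to $\zeta/\max(1,|\zeta|)$, and call the resulting tuple $a$. Let $\mathcal T(\Phi)$ be the monic orthogonal polynomial of degree $n-1$ for
$$d\mu_a(w)=\prod_k|Q(w,a_k)|^2\,d\tilde\mu(w).$$
The map $\mathcal T$ is continuous on the space of these monic polynomials, which is a copy of $\mathbb C^{n-1}$.

All zeros of $\mathcal T(\Phi)$ lie in $\mathbb D$. Indeed, if $\mathcal T(\Phi)=(w-\zeta)q$, then orthogonality gives
$$\|q\|_{\mu_a}^2=\|wq\|_{\mu_a}^2=\|\mathcal T(\Phi)\|_{\mu_a}^2+|\zeta|^2\|q\|_{\mu_a}^2,$$
and $\|\mathcal T(\Phi)\|_{\mu_a}>0$. So $\mathcal T$ has bounded range. Brouwer's theorem gives a fixed point $\Phi_a$ with $a\in\mathbb D^{n-1}$.

Choose $Z>0$ so that
$$d\sigma=Z^{-1}|\Phi_a|^2d\mu_a=Z^{-1}|\Psi_a\circ\psi|^2d\tilde\mu$$
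is a probability measure. For $g=p/\Phi_a\in\mathcal R_a$, orthogonality gives
$$\int g\,d\sigma=Z^{-1}\int p\,\overline{\Phi_a}\,d\mu_a=g(\infty).$$
Thus $\sigma$ represents $a$.

Let $\tau=\sum_{i=1}^n\tau_i\delta_{w_i}$ be the $n$-atom measure representing $a$. Put $\lambda_i=\psi(w_i)$ and $\alpha_i=Z\tau_i/|\Psi_a(\lambda_i)|^2$. For $f=(p/\Psi_a)\circ\psi$ we have
$$\|p\|_\mu^2=Z\|f\|_\sigma^2,\qquad\sum_i\alpha_i|p(\lambda_i)|^2=Z\|f\|_\tau^2.$$
Apply Lemma 8 to both $\sigma$ and $\tau$, and use $(1+2\gamma)e^{9\gamma}\le e^{11\gamma}$. $\square$

We can now prove the main result.

**Theorem 10.** *Let $A$ be invertible with cyclic vector $b$, let $K$ be admissible, and let $m$ be given by (9).*

(a) *There is a $v$ such that $A+bv^*$ has $n$ distinct eigenvalues, all on $\partial K$, and $c(v)\le nm$.*

(b) *If $K$ is an analytic domain, there is such a $v$ with $c(v)\le e^{22\gamma}m$. For this $v$,*
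$$\|r_j\|\le e^{22\gamma}\,m\,\|b\|\min_{p\in\mathcal P_j(0)}\ \max_{\lambda\in\sigma(A+bv^*)}|p(\lambda)|\qquad\text{for all }j.$$

(c) *If $K$ is an analytic domain and $A+bv^*$ is diagonalizable with spectrum in $K$, then $c(v)\ge m/C_K$.*

(d) *If $K$ is a disc, the minimum of $c(v)$ over all $v$ as in (c) is exactly $m$.*

*Proof.* Let $\mu$ be the measure of Lemma 7.

(a) We use volume sampling, as in [9]. Let $k(z)$ be the column vector formed by an orthonormal basis of $\mathcal P_{n-1}$ in $L^2(\mu)$. Write $P=Wk$ with a constant invertible matrix $W$. Lemma 7 says that $\|W\|\le m\|b\|$ and $\|k(0)\|\le1$.

Draw $\lambda_1,\dots,\lambda_n$ with probability density $|\det[k(\lambda_1),\dots,k(\lambda_n)]|^2/n!$ with respect to $\mu^n$. Almost surely the points are distinct. Let $V$ have the columns $k(\lambda_i)/\|k(\lambda_i)\|$, and put $t=V^{-1}k(0)$. By Cramer's rule and orthonormality,
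$$\mathbb E|t_i|^2\le\frac1{n!}\int\|k\|^2d\mu\int\big|\det[k(0),k(\lambda_2),\dots,k(\lambda_n)]\big|^2d\mu^{n-1}=\|k(0)\|^2\le1.$$
Hence some choice of points has $\|t\|\le\sqrt n$. For $Y=WV$ we get $\|Y\|\le\sqrt n\,m\|b\|$ and $Y^{-1}b=t$. Now use Lemma 1(d) and (5).

(b) Apply Theorem 9 to $\mu$, and let $Y$ have the columns $\sqrt{\alpha_i}P(\lambda_i)$. Then $\|Y^*y\|^2=\sum_i\alpha_i|P_y(\lambda_i)|^2$. Therefore
$$\|Y^*y\|\le e^{11\gamma}m\|b\|\|y\|,\qquad |y^*b|=|P_y(0)|\le\|P_y\|_\mu\le e^{11\gamma}\|Y^*y\|.$$
Since $y$ is arbitrary, $\|Y\|\le e^{11\gamma}m\|b\|$ and $\|Y^{-1}b\|\le e^{11\gamma}$. The claim follows from Lemma 1(d), (5) and (6).

(c) For $B=A(A+bv^*)A^{-1}$, formula (5) gives $\|p(B)b\|\le c(v)\|b\|\max_K|p|$. Apply Lemma 5.

(d) The upper bound is (b) with $\gamma=0$. For the lower bound, write $B=Y\Lambda Y^{-1}$ and $t=Y^{-1}b$. By Lemma 1(c), $P(z)=Y\operatorname{adj}(I-z\Lambda^{-1})t$. Since $\operatorname{tr}(Y^*HY)\le\|Y\|^2$ in (9),
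$$m(A,b)\,\|b\|\le\|Y\|\,\|t\|\,m(\Lambda,t).$$
Lemma 6 gives $m(\Lambda,t)=1$, and hence $m\le c(v)$. $\square$

Parts (b) and (c) prove (4). By Theorem 4, the number $m$ in (4) may be replaced by the convergence constant $R$.

Part (c) also limits what (2) can achieve. For poles in $K$, the identity $X^{-1}x=(1+v^*x)\Lambda^{-1}X^{-1}b$ gives
$$\kappa(X_v)\,|1+v^*x|\ \ge\ \frac{\operatorname{dist}(0,K)}{\|A\|}\cdot\frac m{C_K}.$$

**Corollary 11.** *Let $K$ be an analytic domain, and suppose that*
$$\|p(A)b\|\le L\|b\|\max_K|p|\quad\text{for all polynomials }p.$$
*Then there is a $v$ with $n$ distinct poles on $\partial K$ and $c(v)\le e^{22\gamma}C_KL$. If $K$ contains the numerical range of $A$, this holds with $L=2$.*

*If $\|A-z_0I\|\le r$ with $0<r<|z_0|$, there is a $v$ with $n$ distinct poles on $|z-z_0|=r$ and $c(v)=1$.*

*Proof.* Combine Theorem 10(b) with Lemma 5 for $v=0$. The inequality $\|p(A)\|\le2\max|p|$, with the maximum over the numerical range, is proved in [14, 16]. The last claim follows from Lemma 6 and Theorem 10(d). $\square$

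Only the action of $A$ on $b$ enters the hypothesis. Thus $K$ may be much smaller than the numerical range, as in Example 1.

Theorem 9 also applies to the original objective $\kappa(X_v)$ of [12, Section 3], when the poles are confined to a curve. Put $\eta(z)=A^{-1}P(z)$ and
$$\kappa_*^2=\inf\Big\{t:\ I\preceq\int\eta\eta^*\,d\mu\preceq tI\ \text{ for some finite measure }\mu\ge0\text{ on }\partial K\Big\}.$$
This is a convex problem in $(t,\mu)$.

**Theorem 12.** *If $K$ is an analytic domain, then*
$$\kappa_*\le\inf\kappa(X_v)\le e^{22\gamma}\kappa_*,$$
*where the infimum is over all diagonalizations $A+bv^*=X_v\Lambda_vX_v^{-1}$ with spectrum on $\partial K$.*

*Proof.* Since $b$ is cyclic for $A+bv^*$, the eigenvalues $\lambda_i$ in such a diagonalization are distinct. By Lemma 1(b) and (c), $P(\lambda_i)\ne0$ and $(I-\lambda_iB^{-1})P(\lambda_i)=0$. So the columns of $X_v$ are multiples of the vectors $\eta(\lambda_i)$. Hence $X_vX_v^*=\int\eta\eta^*d\mu$ for a measure with $n$ atoms, which gives the first inequality.

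Conversely, let $(t,\mu)$ be feasible. Then $\mu$ has at least $n$ points of support. Apply Theorem 9, and let $X$ have the columns $\sqrt{\alpha_i}\,\eta(\lambda_i)$. Since $y^*\eta\in\mathcal P_{n-1}$ for every $y$,
$$e^{-22\gamma}I\preceq XX^*\preceq e^{22\gamma}tI.$$
By Lemma 1(d), $X$ diagonalizes some $A+bv^*$, and $\kappa(X)\le e^{22\gamma}\sqrt t$. $\square$

## 4 Conclusions

We have sharpened the feedback bound of [12] and determined its best scaling for poles in an analytic Jordan domain, up to factors depending only on the domain. The optimum is the Mahler measure (9). It is bounded independently of the dimension whenever the domain is a spectral set for $A$, and it also measures the convergence of the shift-and-invert variants of GMRES.

The results have limits. For sets with corners or several components we have proved only the factor $n$. Our constants are not uniform in $K$, so Corollary 11 does not improve the constant 2 in the numerical range bound. Optimality of the scaling does not mean that the bound matches every individual GMRES curve. Finally, the poles in Theorem 9 come from a fixed point argument, and an efficient way to compute them remains to be found.

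## References

[1] N. Anari, L. Gurvits, S. Oveis Gharan and A. Saberi, *Simply exponential approximation of the permanent of positive semidefinite matrices*, Proc. 58th IEEE FOCS, 2017.

[2] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris 340 (2005), pp. 855–860.

[3] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl. 42 (2021); arXiv:2005.12960.

[4] M. A. Chkifa and M. Dolbeault, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, arXiv:2306.07435.

[5] C. K. Chui and L. Zhong, *On Marcinkiewicz–Zygmund inequalities and $A_p$-weights for L-shape arcs*, arXiv:2209.04550.

[6] J. A. Cima, A. L. Matheson and W. T. Ross, *The Cauchy Transform*, American Mathematical Society, 2006.

[7] D. N. Clark, *One dimensional perturbations of restricted shifts*, J. Analyse Math. 25 (1972), pp. 169–191.

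[8] M. Crouzeix and A. Greenbaum, *Update to: Spectral sets: numerical range and beyond*, arXiv:2609.22460.

[9] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res. 19 (2018).

[10] M. Embree, *How descriptive are GMRES convergence bounds?*, arXiv:2209.01231.

[11] T. T. Georgiou, *Signal estimation via selective harmonic amplification: MUSIC, redux*, IEEE Trans. Signal Process. 48 (2000), pp. 780–790.

[12] M. Huhtanen, *Pole assignment problems for error bounds for GMRES*, Helsinki Univ. Tech. Inst. Math. Res. Rep. A418, 1999.

[13] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT 40 (2000), pp. 267–290.

[14] S. Jin, *The numerical range is a 2-spectral set*, Preprints.org 202607.1919, 2026.

[15] W. B. Jones, O. Njåstad and W. J. Thron, *Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle*, Bull. London Math. Soc. 21 (1989), pp. 113–152.

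[16] E. Lorist and F. Schwenninger, *A solution to Crouzeix's conjecture*, arXiv:2608.03841.

[17] V. Mehrmann and H. Xu, *Choosing poles so that the single-input pole placement problem is well conditioned*, SIAM J. Matrix Anal. Appl. 19 (1998), pp. 664–681.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput. 7 (1986), pp. 856–869.

[20] D. Titley-Peloquin, J. Pestana and A. J. Wathen, *GMRES convergence bounds that depend on the right-hand-side vector*, IMA J. Numer. Anal. 34 (2014), pp. 462–479.
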